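# THE EXCHANGE RATE BETWEEN WEAK AND STRONG DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap diffusion models can be merged without retraining by solving a linear system for the weights of their drifts, and experiments suggest that a few of them can stand in for an expensive model. Here we determine how many are needed. Suppose the data come in $n$ shards and each of $P$ weak models reads at most $m\le n/2$ of them. We prove that, in the worst case, a linear combination can recover the drift of the full data set exactly when $m\min\{\log P,m\}$ is large compared with $n$. For a fixed fraction $q=m/n$ and large $n$ we find the exact scaling exponents. Models trained in the usual way on independent subsets reach squared error $P^{-\frac2\pi\arcsin\frac{q}{2-q}}$. The optimum over all architectures, training algorithms and coordinated choices of subsets is $P^{-q/(1-q)}$. Both laws are sharp up to logarithmic factors and independent of the dimension. The upper bounds use explicit weights that need no target data, and they extend to local score machines and to stochastic gradient descent on linearized networks.

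## 1 INTRODUCTION

Many small training runs are easier to afford than one large run, so it matters whether their results can be added up. The paper *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models* (Anonymous; see also Coeurdoux et al., 2026) proposes a simple way to do this. It treats pretrained velocity fields as feature gradients of a kernel and fits one scalar weight per model and time by least squares. Twenty networks, each trained for 100 steps on at most about a fifth of MNIST, then produce far better digits than any one of them. The authors suggest that weak models can recover the performance of a strong one. They also observe that the gains stop after a modest number of models.

Their exact-recovery theorem concerns characteristic kernels, which have infinitely many features. It therefore leaves open the question raised by their experiments: **how much data are $P$ weak models worth?** One might hope for the total amount that they have read, or fear that the observed plateau is final.

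We show that the answer is a factor $\log P$. Two observations lead to it. First, the average of models trained on a random fraction $u$ of the data is a polynomial in $u$, and for many training procedures it stays under control in a complex disk. Recovering the strong model is then analytic continuation to $u=1$ from noisy values at small $u$. Second, a sum of $P$ models has few interactions between shards, because each interaction must lie inside one training set. Counting these interactions shows that no coordination among the models avoids the cost of this continuation.

Our contributions are the following:

- We prove matching upper and lower bounds showing that $P$ models of $m$ shards each are worth about $m\min\{\log P,m\}$ shards (Theorem 2.3). The lower bound allows arbitrary training algorithms and weights fitted on the full data set.
- We determine the exact scaling exponent in $P$, both for standard independent training and for the best possible training (Theorem 2.4).
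- We give an explicit construction that also applies to training procedures that generalize (Theorem 2.7).
- We compute the plateau exactly in a solvable example, where passing it requires both unequal budgets and negative weights (Section 3).

All lower bounds are worst-case statements about the drift, which is the quantity that the linear system fits. They do not bound the error in the law of the final sample.

### 1.1 RELATED WORK

**Ensembles of diffusion models** are studied by Razafindralambo et al. (2026), who show that averaging more scores lowers the expected denoising loss. Biggs et al. (2024) average the parameters of models finetuned on different shards. If the weights may depend on the current point, models trained on a partition of the data recombine exactly, through a learned router (McAllister et al., 2025) or through density estimates (Skreta et al., 2024). We know of no earlier bounds on the number of such models needed with scalar weights.

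The threshold $m\approx\sqrt n$ comes from the **approximate degree** of OR (Nisan & Szegedy, 1994; Buhrman et al., 1999). Chierichetti et al. (2024) use it to show that choices from sets of size about $\sqrt n$ approximately determine a random utility model. The case of unlimited $P$ in Theorem 2.3 is the diffusion counterpart of their result. Bogdanov & Williamson (2017) and Huang & Viola (2022) trade the degree of an approximating polynomial against the size of its coefficients. Our lower bound instead counts terms, and it does not depend on their size.

The exponent $q/(1-q)$ is known from **population recovery** and from counting distinct elements with independent erasures (De et al., 2017; Polyanskiy et al., 2017; Polyanskiy & Wu, 2019), following Moitra & Saks (2013). We borrow their complex-analytic viewpoint and their type of test function. A logarithmic horizon also appears in the unseen species problem (Orlitsky et al., 2016). The new steps in our lower bound are an inequality valid for arbitrarily coordinated subsets, equation (11), and a reduction that handles arbitrary training and fitted weights.

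Our weights perform **extrapolation** in the spirit of Richardson's method (Bach, 2021). They come from the Carleman–Goluzin–Krylov formula (Aizenberg, 1993), whose conditioning is governed by harmonic measure (Trefethen, 2020). The geometric rank weights produced by subsampling are familiar from bagged nearest neighbors (Hall & Samworth, 2005).

## 2 STRONG MODELS FROM LINEAR COMBINATIONS OF WEAK MODELS

### 2.1 SHARDS, DENOISERS, AND ENSEMBLES

Let $I_t=\alpha_tz+\beta_ta$ be a stochastic interpolant (Albergo et al., 2023) with $z\sim\mathsf N(0,\mathrm{Id})$ independent of $a\sim\mu$. Here $\alpha$ decreases from 1 to 0, $\beta$ increases from 0 to 1, and $\gamma_t=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t>0$. For $t\in(0,1)$ the velocity field is
$$b_t(x)=\frac{\dot\alpha_t}{\alpha_t}\,x+\frac{\gamma_t}{\alpha_t}\,D_t(x),\qquad D_t(x)=\mathbb E[a\mid I_t=x].\tag{1}$$
Combining velocity fields with the field $x$ is therefore the same as combining denoisers with $x$, and the squared errors differ by the factor $(\gamma_t/\alpha_t)^2$. We work with denoisers.

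**Definition 2.1** (Data set and strong model). *A **data set** consists of $n$ shards, each a nonempty finite list of points in the unit ball of $\mathbb R^d$. For $S\subset[n]$, let $D^S$ be the denoiser of the empirical distribution of all points in the shards of $S$, and set $D^\emptyset=0$. The target $\mu$ is the empirical distribution of the whole data set, and the **strong model** is $D=D^{[n]}$.*

A shard may be a single point, a mini-batch, or an entire domain.

**Definition 2.2** (Ensemble). *An **$(n,m,P)$-ensemble** consists of a weight bound $M<\infty$, sets $S_1,\dots,S_P\subset[n]$ of size at most $m$, and $P$ measurable training rules. Rule $p$ maps the shards of $S_p$ to a model $D^p_t(x)$ with values in the unit ball. The sets and rules may be random and dependent on each other, but they are independent of the data. The error at time $t$ is*
$$\mathrm{err}_t=\min_{\eta_0\in\mathbb R,\ |\eta_1|,\dots,|\eta_P|\le M}\ \mathbb E\Big|\eta_0I_t+\sum_{p=1}^P\eta_pD^p_t(I_t)-D_t(I_t)\Big|^2.\tag{2}$$
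*The ensemble is **standard** if $D^p=D^{S_p}$ and, given their sizes, the sets $S_p$ are independent and uniformly distributed.*

Problem (2) is the kernelized linear solve, given the exact target and the additional feature $x$. The bound $M$ can be arbitrarily large, and none of our estimates depends on it. Any fixed ridge penalty imposes such a bound. Define
$$\mathcal E(n,m,P)=\inf_{\text{ensembles}}\ \sup_{d,\ \text{data},\ t}\ \mathbb E[\mathrm{err}_t],$$
where the expectation is over the ensemble. Define $\mathcal E_{\rm std}$ in the same way using standard ensembles. Zero weights give error at most 1.

Throughout, $1\le m\le n/2$, $q=m/n$ and $P\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 THE EXCHANGE RATE AND THE SCALING LAWS

**Theorem 2.3** (Exchange rate). *Let $n_{\rm eff}=m\min\{\log P,m\}$. Then*
$$c\,e^{-Cn_{\rm eff}/n}\ \le\ \mathcal E(n,m,P)\ \le\ \mathcal E_{\rm std}(n,m,P)\ \le\ C\,e^{-c\,n_{\rm eff}/n}.$$

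Up to constant factors, a small error $\varepsilon$ is therefore attainable if and only if
$$\log P\gtrsim\frac nm\log\frac1\varepsilon\qquad\text{and}\qquad m^2\gtrsim n\log\frac1\varepsilon .$$

When there are many shards, the constants in the exponent can be identified. Set
$$\omega(q)=\frac2\pi\arcsin\frac q{2-q},\qquad \omega_*(q)=\frac q{1-q},\qquad \Lambda=2+q\log P.$$

**Theorem 2.4** (Scaling laws). *If $m\ge4\log^3P$ and $n\ge72P^2$, then*
$$\tfrac18\,P^{-\omega(q)}\ \le\ \mathcal E_{\rm std}(n,m,P)\ \le\ C\Lambda^2P^{-\omega(q)},\tag{3}$$
$$\Lambda^{-C}P^{-\omega_*(q)}\ \le\ \mathcal E(n,m,P)\ \le\ C\Lambda^4P^{-\omega_*(q)}.\tag{4}$$
*The condition on $m$ is needed only for the upper bounds, and the condition on $n$ only for the lower bound in (3).*

At $q=1/2$ the two exponents are about $0.216$ and exactly $1$. As $q\to0$ their ratio $\omega_*/\omega$ tends to $\pi$. *For very weak models, redesigning the training and coordinating the subsets improves the exponent by a factor of $\pi$ and no more.*

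The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D. To see where the exponents come from, let $H(u)$ be the mean model when each shard is kept with probability $u$. We want $H(1)$, and we will show that $H$ is controlled in the disk $|1-u|<1$.

A standard ensemble measures $H$ on the segment $[0,q]$ with noise $P^{-1/2}$. The harmonic measure of this slit, seen from the center of the disk, is $\omega(q)$. A model with unrestricted training can also subsample its own shards at complex rates. It thereby measures $H$ on the whole disk $|q-u|<q$, whose harmonic measure is $\omega_*(q)$.

### 2.3 PRACTICAL CONSIDERATIONS

The denoiser $D^S$ memorizes its training set, and useful models do not. The upper bounds need only the following property.

**Definition 2.5** (Stable training). *Suppose a training procedure computes from the shards of $S$ an element $f^S$ of a real Hilbert space, with $f^\emptyset=0$. Set*
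$$H_S(u)=\sum_{S'\subset S}u^{|S'|}(1-u)^{|S|-|S'|}f^{S'},\qquad u\in\mathbb C.$$
*The procedure is **$R$-stable** if, for every $S$ and all $|1-u|<1$,*
$$\|H_S(u)\|\le R\,\frac{|u|}{1-|1-u|}.\tag{5}$$

Taking $u=1$ shows that $\|f^S\|\le R$.

**Proposition 2.6.** *The following procedures are stable.*

*(a) Weighted averages $f^S=\sum_{i\in S}w_iv_i/\sum_{i\in S}w_i$, with $w_i>0$ and $|v_i|\le1$, are 1-stable.*

*(b) Give shard $i$ the loss $\frac12|J_i\vartheta-y_i|^2$, where $J_i$ is linear. Let $f^S$ be the result of one gradient step of size $\kappa$ on each shard of $S$, taken in increasing order from $\vartheta=0$. If $\kappa\|J_i\|^2\le1$ for all $i$, then for every $\vartheta_*$ this procedure is $R$-stable with*
$$R^2=4\Big(|\vartheta_*|^2+\kappa\sum_{i=1}^n|J_i\vartheta_*-y_i|^2\Big).$$

Part (a) applies to $D^S_t(x)$ at each $(t,x)$. One takes $v_i=D_t^{\{i\}}(x)$ and lets $w_i$ be the sum of $e^{-|x-\beta_ta|^2/2\alpha_t^2}$ over the points $a$ of shard $i$. It also applies, pixel by pixel, to the local and equivariant score machines that Kamb & Ganguli (2025) use to predict the outputs of trained convolutional networks.

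Part (b) covers stochastic gradient descent on a linearized network, with $\vartheta$ the displacement from a shared initialization. Shards may repeat, so it includes multi-epoch training and early stopping. A weak model then takes at most $m$ steps, and the strong model takes $n$.

Fix a margin $h\in(0,1/2]$, and put $\bar q=(1-h)q$ and $\ell=\min\{\log P,h^2m\}$.

---

**Algorithm 1:** Merging weak models with random budgets

**input:** $n$ shards, budget $m$, number of models $P$, margin $h$

**for** $p=1,\dots,P$ **do**

  draw $u_p$ uniformly from $[0,\bar q]$;

  put each shard in $S_p$ independently with probability $u_p$, and reset $S_p=\emptyset$ if $|S_p|>m$;

  train $f^{S_p}$ and set $\eta_p=\bar q\,k(u_p)/P$, with $k$ given in (9);

**output:** $\hat f=\sum_p\eta_pf^{S_p}$

---

**Theorem 2.7.** *Consider an $R$-stable procedure.*

*(a) Algorithm 1 satisfies $\mathbb E\|\hat f-f^{[n]}\|^2\le CR^2(2+q\ell)^2e^{-\omega(\bar q)\ell}$.*

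*(b) There are models $g^S$, each a fixed linear combination of the $f^{S'}$ with $S'\subset S$, and independent random sets $S_p$ of size at most $m$, such that*
$$\mathbb E\Big\|\frac1P\sum_pg^{S_p}-f^{[n]}\Big\|^2\le CR^2(2+q\ell)^4e^{-\omega_*(\bar q)\ell}.$$

*The weights of Algorithm 1 depend on neither the data nor the time.* For weighted averages the bound holds at every $(t,x)$, so it also holds under the distribution of unseen test data.

The bound transfers to generation. Use the diffusion coefficient $\epsilon_t=\alpha_t\gamma_t/\beta_t$. In the variables $\tau=\beta_t^2/\alpha_t^2$ and $Y=\beta_tX_t/\alpha_t^2$, the sampler reads $dY=D\,d\tau+dW$. By Girsanov's theorem, the expected KL divergence of the strong sampler from the merged one, up to $\tau=T$, is at most $T/2$ times the bound in (a).

## 3 ILLUSTRATIONS

### 3.1 THE PLATEAU IN MIXTURES OF WEAK EXPERTS

Take $n$ orthonormal data points, one per shard, and a standard ensemble with fractions $u_p=|S_p|/n>0$. At low noise and in high dimension, as $n\to\infty$, the error of weights $\eta$ is (Appendix D)
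$$\Big\|\delta_0-\sum_p\eta_p\mathbf k_p\Big\|_{\ell^2}^2+\sum_p\Big(1-\frac{u_p}{2-u_p}\Big)\eta_p^2,\qquad \mathbf k_p=\big(u_p(1-u_p)^j\big)_{j\ge0},\tag{6}$$
where $\delta_0=(1,0,0,\dots)$.

**Equal budgets.** If every $u_p$ equals $q$, the minimum of (6) is
$$1-q(2-q)\,\frac{P}{P+2(1-q)/q}.$$
The error levels off at $(1-q)^2$, and half of the available gain is reached at $P=2(1-q)/q$. For 50 and 100 batches of 128 out of 60,000 images, this is about 17 and 7 models. The example is not a model of MNIST, but it reproduces two reported observations: there is a plateau, and stronger models reach it sooner.

**Nonnegative weights.** The Taylor coefficients of $(1-q-y)/(1-(1-q)y)$ form a unit vector. Its inner product with $\delta_0$ is $1-q$, and its inner product with each $\mathbf k_p$ is nonpositive. Hence (6) is at least $(1-q)^2$ whenever all $\eta_p\ge0$. Algorithm 1 passes this floor because it uses unequal budgets together with weights of both signs.

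### 3.2 COMBINING DOMAINS

Let the shards be $n$ domains, and let the goal be the model of their union. With weights that depend on $x$, the models of a partition recombine exactly, so $\lceil n/m\rceil$ of them suffice. With scalar weights, Theorem 2.3 requires $e^{\Omega(n/m)}$ models for a small constant error, and no number suffices if $m\ll\sqrt n$. Omitting the router thus has an exponential cost in the worst case, however the specialists are trained.

## 4 CONCLUSION

Linear combinations of weak diffusion models can recover a strong one, at an exchange rate that is logarithmic in their number. Theorems 2.3 and 2.4 give this rate, its exact exponents, and the point beyond which more models cannot help.

Three questions remain open. The exponent for standard training on coordinated subsets lies between $\omega$ and $\omega_*$, and we have not determined it. We have not proved stability for training with feature learning. Finally, it may take fewer models to match the law of the final sample than to match the drift.

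## A PROOF OF PROPOSITION 2.6

For $u\in[0,1]$, $H_S(u)$ is the mean of $f^{S'}$ when $S'$ keeps each element of $S$ independently with probability $u$. Polynomial identities proved for such $u$ extend to all complex $u$.

**(a)** Order $S$ by increasing $E_i/w_i$, where the $E_i$ are independent standard exponentials. The first element of a nonempty $S'\subset S$ is $i$ with probability $w_i/\sum_{j\in S'}w_j$. So $f^{S'}$ is the expectation of $v$ at the first element of $S'$. After thinning, the first surviving element has rank $j$ with probability $u(1-u)^{j-1}$. Writing $v_{(j)}$ for the value at rank $j$, we get
$$H_S(u)=\sum_{j=1}^{|S|}u(1-u)^{j-1}\,\mathbb E[v_{(j)}],$$
and summing absolute values gives (5).

**(b)** The updates are affine and the thinning decisions are independent. Hence $H_S(u)$ is the output of the same iteration with step $u\kappa$. Consider one step, with $e=\vartheta-\vartheta_*$, $r=J_i\vartheta-y_i$ and $r_*=J_i\vartheta_*-y_i$, so that $J_ie=r-r_*$. Since $2\operatorname{Re}u-|u|^2=1-|1-u|^2$,
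$$\begin{aligned}|e-u\kappa J_i^*r|^2&\le|e|^2-\kappa(1-|1-u|^2)|r|^2+2\kappa|u||r||r_*|\\&\le|e|^2+\frac{\kappa|u|^2|r_*|^2}{1-|1-u|^2}.\end{aligned}$$
Put $A=|u|/(1-|1-u|)\ge1$. The last term is at most $\kappa A^2|r_*|^2$. Summing over the steps gives $|H_S(u)-\vartheta_*|\le AR/2$, and therefore $|H_S(u)|\le AR$. $\square$

## B PROOF OF THEOREM 2.7 AND OF THE UPPER BOUNDS

Write $H=H_{[n]}$ and use the variable $\xi=2/u-1$. Since $\operatorname{Re}\xi=(1-|1-u|^2)/|u|^2$, the disk $|1-u|<1$ becomes the right half-plane, and (5) gives
$$\|uH_S(u)\|\le 2R/\operatorname{Re}\xi.\tag{7}$$
Put $\theta=1/(2+q\ell)\le1/2$. We use two domains $\Omega\subset\{\operatorname{Re}\xi>\theta\}$ containing $\xi=1$, each with a bounded analytic function $K$ satisfying $K(1)=1$. Cauchy's formula gives
$$f^{[n]}=H(1)=\frac1{2\pi i}\int_{\partial\Omega}\frac{u^2H(u)K(\xi)}{\xi-1}\,d\xi.\tag{8}$$
There is no contribution from infinity, because by (7) the integrand is $O(|\xi|^{-2})$.

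On the right half-plane $|u|\le2/|\xi-1|$. Hence a vertical line at distance $\rho$ from 1, on which $\|uH\|\le2R/\theta$, contributes at most $2R\sup|K|/(\theta\rho)$. In particular the line $\operatorname{Re}\xi=\theta$ contributes at most $4R\sup|K|/\theta$.

Finally, for $0\le u\le\bar q$, Chernoff's bound gives $\Pr(\mathrm{Bin}(n,u)>m)\le e^{-h^2m/2}\le e^{-\ell/2}$.

**Proof of (a).** Let $\xi_0=2/\bar q-1$ and $\Omega=\{\operatorname{Re}\xi>\theta\}\setminus[\xi_0,\infty)$. Define
$$x(\xi)=\frac{\xi-\theta}{\xi_0-\theta},\qquad K(\xi)=\delta\,e^{(\ell/\pi)\arcsin x(\xi)},\qquad\delta=e^{-(\ell/\pi)\arcsin x(1)}.$$
The principal arcsine has real part in $[0,\pi/2]$ on the right half-plane, and real part 0 on the imaginary axis. Above and below $[1,\infty)$ its boundary values are $\pi/2\pm i\operatorname{arccosh}x$. So $|K|=\delta$ on the line $\operatorname{Re}\xi=\theta$. The two sides of the slit together contribute $\int_0^{\bar q}k(u)H(u)\,du$ to (8), where
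$$k(u)=\frac{\delta e^{\ell/2}}\pi\,\frac u{1-u}\,\sin\Big(\frac\ell\pi\operatorname{arccosh}x(2/u-1)\Big).\tag{9}$$
Thus $|k|\le\delta e^{\ell/2}$ and $\|f^{[n]}-\int_0^{\bar q}kH\,du\|\le4R\delta/\theta$.

Without the resets in Algorithm 1, the mean of $\hat f$ would be $\int_0^{\bar q}kH\,du$. The resets move it by at most $R\sup|k|\,e^{-\ell/2}\le R\delta$. By independence, the variance of $\hat f$ is at most $R^2\delta^2e^\ell/P\le R^2\delta^2$. The mean squared error is therefore at most $CR^2\delta^2/\theta^2$.

It remains to bound $\delta$. With $s=1/\xi_0\le1/3$, we have $\arcsin x(1)\ge\arcsin((1-\theta)s)\ge(1-2\theta)\arcsin s$. Since $\omega(\bar q)\le q$, this gives $\delta^2\le e^{-(1-2\theta)\omega(\bar q)\ell}\le Ce^{-\omega(\bar q)\ell}$.

**Proof of (b).** Write $\bar\omega=\omega_*(\bar q)\le1$. Take the strip $\Omega=\{\theta<\operatorname{Re}\xi<\theta+1/\bar\omega\}$ and $K(\xi)=e^{\bar\omega\ell(\xi-1)/2}$. On the left edge $|K|=\delta:=e^{-\bar\omega\ell(1-\theta)/2}$, and on the right edge $|K|=\delta e^{\ell/2}$.

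Let $S$ keep each shard with probability $\bar q$. Thinning twice shows that $H(u)=\mathbb E\,H_S(u/\bar q)$. Define $g^S$ as the real part of the integral in (8) along the right edge, with $H(u)$ replaced by $H_S(u/\bar q)$. Then $g^\emptyset=0$ and $\|\mathbb E g^S-f^{[n]}\|\le4R\delta/\theta$.

On the right edge $\operatorname{Re}(2\bar q/u-1)=\bar q\theta$, so (7) gives $\|uH_S(u/\bar q)\|\le2R/\theta$. This edge lies at distance at least $\theta$ from 1. Hence $\|g^S\|\le2R\delta e^{\ell/2}/\theta^2$.

Draw $P$ independent copies of $S$, and reset to $\emptyset$ those larger than $m$. As in (a), the added bias and the standard deviation are each at most $2R\delta/\theta^2$. Since $\delta^2\le Ce^{-\bar\omega\ell}$, the claim follows. $\square$

**Upper bounds in Theorems 2.3 and 2.4.** Apply Theorem 2.7 to $f^S=D^S_t(x)$ at each $(t,x)$, and integrate over the law of $I_t$. The ensemble in (a) is standard. In (b), divide $g^S$ by the norm bound above so that it takes values in the unit ball, and multiply the weights accordingly.

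For Theorem 2.3 take $h=1/2$. Then $\omega(\bar q)\ge q/(2\pi)$ and $\ell\ge\min\{\log P,m\}/4$, and the polynomial factor is absorbed by decreasing $c$.

For Theorem 2.4 take $h=1/(2\log P)$, so that $\ell=\log P$. Both exponents are Lipschitz on $[0,1/2]$, so replacing $\bar q$ by $q$ costs a constant factor. $\square$

## C LOWER BOUNDS FOR ARBITRARY ENSEMBLES

Call a real function $F$ on the subsets of $[n]$ **admissible** if $F(\emptyset)=1$ and $F(B)=\sum_{p=1}^PF_p(B\cap S_p)$ for some functions $F_p$ and some sets $S_p$ of size at most $m$.

### C.1 REDUCTION TO FUNCTIONS OF SETS

**Lemma C.1.** *For every probability distribution $W$ on the nonempty subsets of $[n]$,*
$$\mathcal E(n,m,P)\ \ge\ \inf_{F\ \mathrm{admissible}}\ \mathbb E_{B\sim W}F(B)^2.$$

*Proof.* Let $\pi(B)=\bar n\,W(B)/|B|$, with $\bar n$ chosen so that $\pi$ is a probability distribution. Then $\bar n=\mathbb E_\pi|B|$. Independently draw sets $B_1,\dots,B_N\sim\pi$ and vectors $v_1,\dots,v_N$ uniform on $\{\pm d^{-1/2}\}^d$. Shard $i$ consists of the origin and of every $v_j$ with $i\in B_j$.

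Fix an ensemble with weight bound $M$, and condition on its randomness. We write $o(1)$ for terms that vanish in the iterated limit $\lim_{N\to\infty}\lim_{t\to1}\lim_{d\to\infty}$, uniformly over the sets and training rules. Let $\eta$ be a measurable minimizer in (2). Define
$$G_{pj}=\mathbb E_z\langle D_t^p(\alpha_tz+\beta_tv_j),v_j\rangle\in[-1,1],\qquad X_j=\sum_{p=1}^P\eta_pG_{pj}.$$

*Step 1: a small error forces $X_j\approx1$.* As $d\to\infty$, with probability tending to one the points $0,v_1,\dots,v_N$ are pairwise at distance at least 1. Nearest-point decoding then gives $\mathbb E|D_t(I_t)-a|^2\le4Ne^{-\beta_t^2/8\alpha_t^2}$. By orthogonality, replacing $D_t(I_t)$ by $a$ in (2) changes the expected error by $o(1)$.

Since $\mathrm{err}_t\le1$ and $\mathbb E|I_t|^2\ge\alpha_t^2d$, we have $|\eta_0|\le(PM+2)/(\alpha_t\sqrt d)$. The point $v_j$ has mass $|B_j|/(n+\sum_l|B_l|)$ under $\mu$. Project the residual on $v_j$, apply Jensen's inequality in $z$, and use the law of large numbers for $\sum_l|B_l|$. This gives
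$$\mathbb E[\mathrm{err}_t]\ \ge\ \frac1{\bar nN}\sum_j\mathbb E\big[|B_j|(1-X_j)^2\big]-o(1)\ \ge\ \mathbb E_W(1-A(B))^2-o(1),\tag{10}$$
where $A(B)=\frac1N\sum_j\mathbb E[X_j\mid B_j=B]$. The second inequality is Jensen's again.

*Step 2: fitted weights carry little information about each $B_j$.* Let $\mathcal V_p$ be the $\sigma$-field generated by all the $v_j$ and all the sets $B_j\cap S_p$. Each $G_{pj}$ is $\mathcal V_p$-measurable, and the $B_j$ are independent given $\mathcal V_p$. So
$$\frac1N\sum_jG_{pj}\big(\mathbf 1[B_j=B]-\Pr(B_j=B\mid\mathcal V_p)\big)$$
has second moment at most $1/N$. Its product with $\eta_p$ therefore has expectation at most $M/\sqrt N$ in absolute value.

Define $A_p(T)=\frac1N\sum_j\mathbb E[\eta_pG_{pj}\mid B_j\cap S_p=T]$, with $A_p(T)=0$ if the conditioning event is null. For $T=B\cap S_p$ and $\pi(B)>0$,
$$\Pr(B_j=B\mid\mathcal V_p)=\frac{\pi(B)\,\mathbf 1[B_j\cap S_p=T]}{\Pr(B_j\cap S_p=T)}.$$
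It follows that
$$\Big|A(B)-\sum_pA_p(B\cap S_p)\Big|\le\frac{PM}{\pi(B)\sqrt N}=o(1).$$

*Step 3: a model cannot output a point that it has not seen.* Condition on all the sets, with $B_j\cap S_p=\emptyset$, and on all the vectors except $v_j$. Then $D^p$ is a fixed function.

Given $x=\alpha_tz+\beta_tv_j$, the coordinates of $v_j$ are independent. They have variances at most $1/d$ and means $d^{-1/2}\tanh\big(\beta_tx_i/(\alpha_t^2\sqrt d)\big)$. Hence
$$\mathbb E\,G_{pj}^2\le\mathbb E\langle D^p_t(x),v_j\rangle^2\le\frac1d+\frac{\beta_t^2\,\mathbb E|x|^2}{\alpha_t^4d^2}.$$
Since $\mathbb E|x|^2=\alpha_t^2d+\beta_t^2$, this tends to zero. So $A_p(\emptyset)=o(1)$.

The function $F(B)=1-\sum_p\big(A_p(B\cap S_p)-A_p(\emptyset)\big)$ is admissible. By (10) and the last two steps, $\mathbb E[\mathrm{err}_t]\ge\mathbb E_WF^2-o(1)$. Average over the randomness of the ensemble, and bound the average over data sets by the supremum. $\square$

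### C.2 THE NUMBER OF MODELS

Let $U_j$ be the set of values taken by $j$ independent uniform draws from $[n]$, and write $\omega_*=\omega_*(q)$.

**Lemma C.2.** *Every admissible $F$ satisfies $\varepsilon^2:=\sum_{j\ge1}j^{-2}\,\mathbb EF(U_j)^2\ge\Lambda^{-C}P^{-\omega_*}$.*

*Proof.* Enlarge each $S_p$ to size exactly $m$. Identify $S_p$ with $[m]$, average $F_p$ over all permutations of $[m]$, and sum over $p$. Call the result $\bar F$.

Let $g_i$ be the mean of $\bar F$ on the set of values of $i$ independent uniform draws from $[m]$. This sequence is bounded. Among $j$ draws from $[n]$, the number falling in $S_p$ is $\mathrm{Bin}(j,q)$, so
$$\varphi_j:=\mathbb EF(U_j)=\mathbb E\,g_{\mathrm{Bin}(j,q)}.$$

*Step 1: counting interactions.* We claim that for every $\lambda>0$,
$$\mathbb E\,g_{\mathrm{Poi}(q\lambda)}^2\ \le\ P\ \mathbb EF(U_{\mathrm{Poi}(\lambda)})^2.\tag{11}$$
The set $U_{\mathrm{Poi}(\lambda)}$ contains each index independently with probability $1-e^{-\lambda/n}$. Expand $F$ in the orthonormal basis of products of standardized membership indicators, with coefficients $\hat F(T)$. Put $s_k=\sum_{|T|=k}\hat F(T)$.

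A coefficient vanishes unless $T\subset S_p$ for some $p$. So at most $P\binom mk$ coefficients of order $k$ are nonzero. Under the product measure on $[m]$ with the same bias, every coefficient of $\bar F$ of order $k$ equals $s_k/\binom mk$. By Parseval and Cauchy–Schwarz,
$$\mathbb E\bar F^2=\sum_{k=0}^m\frac{s_k^2}{\binom mk}\le P\sum_T\hat F(T)^2=P\,\mathbb EF^2.$$
This product measure on $[m]$ is the law of the set of values of $\mathrm{Poi}(q\lambda)$ draws. Jensen's inequality now gives (11).

*Step 2: bounds on $g$.* Let $\sigma\ge1$, to be chosen below, and suppose that $\varepsilon\le e^{-\sigma}$. For $\lambda\ge2\sigma$ we have $j^2\Pr(\mathrm{Poi}(\lambda)=j)\le\lambda^2+\lambda$, so
$$\mathbb EF(U_{\mathrm{Poi}(\lambda)})^2\le e^{-\lambda}+\varepsilon^2(1+\lambda)^2\le2e^{-2\sigma}(1+\lambda)^2.$$
Put $\nu=2\sigma q$ and $\iota_i=\nu-i+i\log(i/\nu)\ge0$. Keep a single term on the left of (11), and use $i!\le e\sqrt{i+1}\,(i/e)^i$. Taking $\lambda=i/q$ when $i\ge\nu$ and $\lambda=2\sigma$ when $i<\nu$ gives
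$$|g_i|\le C\sqrt P\,e^{-\sigma}\times\begin{cases}q^{-1}(1+i)^{5/4},&i\ge\nu,\\ \sigma^{5/4}e^{\iota_i/2},&i<\nu.\end{cases}\tag{12}$$

*Step 3: a test function.* For $b\ge1$ let
$$\Psi_b(y)=(1-y)^4\exp\Big(-b\,\frac{1+y}{1-y}\Big).$$
On the unit disk $|\Psi_b|\le16$, $|\Psi_b'|\le Cb$ and $|\Psi_b''|\le Cb^2$. Direct substitution shows that
$$\Psi_\sigma(1-q+qy)=e^{-\sigma/\omega_*}\,q^4\,\Psi_{\sigma/q}(y).$$
Let $\psi_j$ be the Taylor coefficients of $\Psi_\sigma$, and $\chi_i$ those of $q^4\Psi_{\sigma/q}$. By Parseval, $\sum j^2\psi_j^2\le C\sigma^2$, so $(\psi_j)$ is absolutely summable. Since $(1-q+qy)^j$ is the generating function of $\mathrm{Bin}(j,q)$, Fubini's theorem gives
$$\sum_{j\ge0}\psi_j\varphi_j=e^{-\sigma/\omega_*}\sum_{i\ge0}\chi_ig_i.\tag{13}$$
On the left, the term $j=0$ equals $e^{-\sigma}$. By Cauchy–Schwarz, the remaining terms sum to at most $C\sigma\varepsilon$ in absolute value.

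For the right side, Parseval gives $\sum(1+i)^4\chi_i^2\le Cq^4\sigma^4$. By Cauchy–Schwarz, $\sum(1+i)^{5/4}|\chi_i|\le Cq^2\sigma^2$.

For $0<i<\nu$ we also use Cauchy's estimate on the circle of radius $r=i/\nu$. There $\operatorname{Re}\frac{1+y}{1-y}\ge\frac{1-r}2$. Since $q\le1/2$, we have $\sigma/(2q)\ge\nu$ and $16q^4\le1$. Hence
$$|\chi_i|\le e^{-\nu(1-r)}r^{-i}=e^{-\iota_i}.$$
The bound $|\chi_0|\le e^{-\iota_0}$ holds directly. Combining these estimates with (12) gives $\sum|\chi_ig_i|\le C_1\sigma^3\sqrt P\,e^{-\sigma}$ for an absolute constant $C_1$. So (13) yields
$$e^{-\sigma}\le C\sigma\varepsilon+C_1\sigma^3\sqrt P\,e^{-\sigma/\omega_*}\,e^{-\sigma}.$$

*Step 4: choice of $\sigma$.* Take $\sigma=\frac12\omega_*\log P+C_2\log\Lambda$. Since $\omega_*\le1$ and $\sigma\le(1+C_2)\Lambda$, a large enough absolute constant $C_2$ gives
$$C_1\sigma^3\sqrt P\,e^{-\sigma/\omega_*}\le C_1(1+C_2)^3\Lambda^{3-C_2}\le\tfrac12.$$
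Therefore $\varepsilon\ge c\,e^{-\sigma}/\sigma$. The same bound holds trivially if $\varepsilon>e^{-\sigma}$. Squaring proves the lemma. $\square$

Apply Lemma C.1 with $W$ the law of $U_j$, where $j\ge1$ has probability $6/(\pi^2j^2)$. Together with Lemma C.2, this proves the lower bound in (4) for all $n,m,P$. In particular $\mathcal E\ge c\,e^{-Cq\log P}$.

### C.3 THE LIMIT OF MANY MODELS

We use the following theorem of Buhrman et al. (1999): every real polynomial $Q$ of degree at most $m\le n/2$ satisfies
$$\max_{j\in\{1,\dots,n\}}|Q(j)|\ge\varepsilon_0|Q(0)|,\qquad\varepsilon_0=c\,e^{-Cm^2/n}.$$
By the Hahn–Banach theorem there are numbers $\zeta_1,\dots,\zeta_n$ with $\sum|\zeta_j|\le1/\varepsilon_0$ and $Q(0)=\sum_j\zeta_jQ(j)$ for all such $Q$. Let $W$ choose a size $j$ with probability proportional to $|\zeta_j|$, and then a uniform set of that size.

An admissible $F$ is a polynomial of degree at most $m$ in the membership indicators. Its mean over sets of size $j$ is therefore a polynomial $Q(j)$ of degree at most $m$, with $Q(0)=1$. Hence
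$$\mathbb E_W|F|\ge\frac{\sum_j|\zeta_j||Q(j)|}{\sum_j|\zeta_j|}\ge\varepsilon_0 .$$
Lemma C.1 gives $\mathcal E\ge\varepsilon_0^2$. Taking the larger of this bound and the bound of Section C.2 proves the lower bound in Theorem 2.3. $\square$

## D LOWER BOUND FOR STANDARD ENSEMBLES

Let shard $i$ be the basis vector $e_i\in\mathbb R^d$, with $d>n$. Condition on the sizes $m_p=|S_p|$, discard empty sets, and put $u_p=m_p/n$. We allow unbounded weights.

**The Gram matrix.** The last $d-n$ coordinates contribute $\eta_0^2\alpha_t^2(d-n)$ to (2). So as $d\to\infty$ the optimal $\eta_0$ tends to zero, and the error tends to the squared distance from $D_t$ to the span of the $D_t^{S_p}$.

If $a=e_i$, order $[n]$ by placing $i$ first and the other indices by decreasing $z_j$. This order is uniformly random. As $t\to1$, $D_t^S(I_t)$ converges almost surely to the basis vector of the first element of $S$. Hence, as in min-wise hashing (Broder, 1997),
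$$\mathbb E\langle D_t^S(I_t),D_t^{S'}(I_t)\rangle\longrightarrow\frac{|S\cap S'|}{|S\cup S'|}.$$
The limiting error of weights $\eta$ is thus $1-2\sum_p\eta_pu_p+\eta^\top\Gamma\eta$, where $\Gamma_{pp'}=|S_p\cap S_{p'}|/|S_p\cup S_{p'}|$.

For $p\ne p'$, the variable $Z=|S_p\cap S_{p'}|$ is hypergeometric, with mean $m_pm_{p'}/n$ and variance at most its mean. The map $Z\mapsto Z/(m_p+m_{p'}-Z)$ is Lipschitz on $[0,\min(m_p,m_{p'})]$ with constant $2/\max(m_p,m_{p'})$. At the mean of $Z$ it equals
$$\frac{u_pu_{p'}}{u_p+u_{p'}-u_pu_{p'}}=\langle\mathbf k_p,\mathbf k_{p'}\rangle .$$
Therefore $\mathbb E(\Gamma_{pp'}-\langle\mathbf k_p,\mathbf k_{p'}\rangle)^2\le4/n$. On the diagonal, $\Gamma_{pp}=1$ and $\|\mathbf k_p\|^2=u_p/(2-u_p)\le1/3$. Letting $n\to\infty$ gives (6).

If $n\ge72P^2$, Markov's inequality shows that with probability at least $1/2$ the off-diagonal deviations have Frobenius norm at most $1/3$. On this event $\Gamma\succeq\frac13\mathrm{Id}$, so the minimal error converges as $t\to1$. Its limit $\varepsilon^2$ satisfies, for the limiting optimal weights,
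$$\varepsilon^2\ \ge\ \Big\|\delta_0-\sum_p\eta_p\mathbf k_p\Big\|^2+\frac13|\eta|^2.\tag{14}$$

**The test function.** Put $L=\log P$ and $s=q/(2-q)$. On the unit disk define
$$\Phi(y)=\frac1{\cosh(L/2)}\cosh\Big(\frac L\pi\arccos\Big(s\,\frac{1+y}{1-y}\Big)\Big).$$
The two boundary values of $\arccos$ on $[1,\infty)$ differ only in sign, and $\cosh$ is even. So $\Phi$ is analytic, and its Taylor coefficients are real. It has three further properties:

- On the right half-plane $\operatorname{Re}\arccos\in[0,\pi/2]$. So $|\Phi|\le1$, and the coefficients of $\Phi$ have $\ell^2$ norm at most 1.
- For $y\in[1-q,1)$ the argument of $\arccos$ is at least 1. So $|\Phi(y)|\le1/\cosh(L/2)\le2/\sqrt P$.
- We have $\Phi(0)=\cosh\big(\frac L2-\frac L\pi\arcsin s\big)/\cosh\frac L2\ge e^{-(L/\pi)\arcsin s}=P^{-\omega(q)/2}$.

The inner product of the coefficient sequence of $\Phi$ with $\delta_0-\sum_p\eta_p\mathbf k_p$ is $\Phi(0)-\sum_p\eta_pu_p\Phi(1-u_p)$. Using $u_p\le1/2$, Cauchy–Schwarz and (14), we obtain
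$$P^{-\omega(q)/2}\le\Big\|\delta_0-\sum_p\eta_p\mathbf k_p\Big\|+|\eta|\le2\varepsilon .$$
So the limiting error is at least $P^{-\omega(q)}/4$ with probability at least $1/2$. Fatou's lemma gives the lower bound in (3). $\square$
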